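\documentclass[11pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\e}{{\bf e}_3}
\newcommand{\q}{{\bf q}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\pb}{\bar\phi}
\newcommand{\eps}{\varepsilon}

\title{The long-time law of melt extraction\\ for the constant-viscosity magma equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For small porosity, constant viscosities and no large-scale matrix shear, the equations of coupled magma/mantle dynamics reduce to a degenerate dispersive equation for the porosity. Estimates of melt extraction often go further and drop the compaction pressure. We prove that this zero-compaction-length approximation gives the correct long-time behaviour for large data. The setting is a horizontally periodic half-space of dimension at most three above a flat impermeable base, without melting, and with permeability $\phi^n$, $2<n\le6$. The initial porosity is bounded and has finite entropy relative to a uniform state. Global weak solutions exist. Every one of them approaches the kinematic rarefaction fan on the scale $z\sim t$ and drains every fixed layer. If $n>1+\sqrt3$, which includes the classical case $n=3$, the melt left below height $H$ is asymptotic to $\frac{n-1}{n}H(H/nt)^{1/(n-1)}$, whatever the data. For nondecreasing profiles and well-prepared data we also justify, globally in time, the limit of vanishing compaction length.
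\end{abstract}

\section{Introduction}

This paper concerns the rate at which magma drains from partially molten rock. In the model of McKenzie~\cite{McK}, buoyant melt percolates through a viscous matrix, which must compact to let the melt out. The basic example is a region of partial melt above an impermeable base \cite{McK,RM,Ribe}. One wants to know how much melt remains in a given layer after a long time, and whether this depends on the initial distribution of melt or on the viscosity of the matrix.

Drainage drives the model towards zero porosity, where it degenerates. Rhebergen, Wells, Wathen and Katz~\cite{RWWK} addressed the low-porosity regime computationally. They took the compaction pressure as an unknown and constructed preconditioners for the problem with prescribed porosity; see also~\cite{Dan}. We study what the compaction pressure does when the porosity is allowed to evolve. We take constant viscosities, as in the analysis in~\cite{RWWK}, and we work with the standard small-porosity reduction \cite{SS,BR,BL,Spi},
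\begin{equation}\label{eq:magma}
  \partial_t\phi+\nabla\cdot\big(\phi^n(\e-\nabla\partial_t\phi)\big)=0,
\end{equation}
known as the magma equation.

The usual estimate of the drainage rate omits the term $\nabla\partial_t\phi$, which represents the gradient of the compaction pressure. This \emph{zero-compaction-length approximation} \cite{Spi} leaves a scalar conservation law. For initial porosity $1$ above an impermeable base its solution is the fan
\begin{equation}\label{eq:fan}
  \Phi(t,z)=\min\big\{1,\ (z/nt)^{1/(n-1)}\big\}.
\end{equation}
There are reasons to doubt this prediction. The omitted term has the highest order and is dispersive. It turns obstructions into trains of large porosity waves \cite{Spi,LH}, and nothing damps these waves. Short waves carry disturbances downwards, into the region that is being drained, and thin layers of low porosity can throttle the flux there. Finally, the fan ends at zero porosity, where \eqref{eq:magma} loses ellipticity.

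The rigorous theory of \eqref{eq:magma} does not reach this problem. In one dimension, Simpson, Spiegelman and Weinstein~\cite{SSW} proved local well-posedness, global existence for a restricted set of exponents, and Lyapunov stability of the uniform state. Simpson and Weinstein~\cite{SW} proved asymptotic stability of small solitary waves under small perturbations. In higher dimensions, Ambrose, Simpson, Wright and Yang~\cite{ASWY} obtained local well-posedness and solitary waves. Bachmayr, Boisser\'ee and Kreusser~\cite{BBK} treated discontinuous porosities in related models, up to a maximal time of existence. Rarefaction waves of the Korteweg--de Vries equation are understood through its integrability~\cite{AELT}, a tool that is not available here. We know of no earlier theorem that determines the long-time behaviour of large solutions of \eqref{eq:magma}, in any dimension.

We show that the fan is nevertheless the right answer. Let $2<n\le6$ and $d\le3$. Let the initial porosity be horizontally periodic and bounded, with finite entropy relative to the state $\phi=1$. No smallness, monotonicity or positive lower bound is assumed. Theorem~\ref{thm:drain} states that every weak solution approaches \eqref{eq:fan}, with an algebraic rate, in layers whose height lies between a sublinear power of $t$ and $nt$. For $n>1+\sqrt3$ this range includes every fixed height $H$. For $n=3$, for example, the melt per unit area satisfies
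\[
  \int_{z<H}\phi(t)=\frac23\,H\sqrt{\frac{H}{3t}}\;\Big(1+O\big(t^{-1/12+\eps}\big)\Big)\qquad\text{for every }\eps>0 .
\]
In physical units the leading term depends on neither the initial porosity nor the matrix viscosities. Theorem~\ref{thm:zcl} justifies the limit of vanishing compaction length for well-prepared data near any nondecreasing profile.

The proof uses the relative entropy method of Dafermos~\cite{Daf} and DiPerna~\cite{DiP}; see \cite{CFL} for its use on rarefaction waves and \cite{GLT} for entropies with a gradient term. The conserved entropy of \eqref{eq:magma} is classical \cite{BR,Har,SSW}. For a convex conservation law, expansion makes the relative entropy decrease. That argument is lost here, because short waves reduce the mean melt flux. The new ingredient is a lower bound on the weighted flux through an arbitrary porosity field (Lemma~\ref{lem:flux}), whose terms are exactly those of the entropy. It limits the growth of the relative entropy to $t^{1/3+\eps}$ when $n=3$. A deviation of relative order one in a fixed layer would cost entropy of order $t^{1/2}$, and is therefore excluded.

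Section~\ref{s:eq} gives the equations and Section~\ref{s:weak} their weak form. The main estimate is derived in Section~\ref{s:rel}. It is applied to long times in Section~\ref{s:drain} and to small compaction length in Section~\ref{s:zcl}. Section~\ref{s:concl} says what remains open. The appendices contain the reduction to \eqref{eq:magma} and the construction of weak solutions.

\section{Governing equations}\label{s:eq}

Throughout, $2<n\le6$ and $1\le d\le3$. The domain is $\Omega=\mathbb T\times(0,\infty)$, where $\mathbb T$ is a flat torus of dimension $d-1$ and of any size. The vertical coordinate is $z$, the upward unit vector is $\e$, and the base is $\Gamma=\{z=0\}$. We give $\mathbb T$ total measure one, so that all integrals are per unit horizontal area. Unmarked integrals are over $\Omega$, and the subscript ``loc'' refers to bounded subsets of $\overline\Omega$. The restriction $n\le6$ serves only to ensure $H^1(\Omega)\subset L^n(\Omega)$.

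We write \eqref{eq:magma} as
\begin{equation}\label{eq:sys}
  \partial_t\phi=p,\qquad p+\nabla\cdot\q=0,\qquad \q=\phi^n(\e-\nabla p),
\end{equation}
with $\q\cdot\e=0$ on $\Gamma$ and $\phi\to1$ as $z\to\infty$. Here $\phi$ is the porosity divided by its far-field value, $\q$ is the melt flux, and $-p$ is proportional to the compaction pressure of~\cite{RWWK} (Appendix~\ref{ap:red}).

For $\phi,b>0$ define
\begin{equation}\label{eq:sigma}
  \sigma(\phi|b)=\int_b^\phi(\phi-x)x^{-n}\,dx
  =\frac{\phi^{2-n}}{(n-1)(n-2)}+\frac{b^{1-n}\phi}{n-1}-\frac{b^{2-n}}{n-2},
\end{equation}
and put $\sigma(\phi)=\sigma(\phi|1)$. The entropy of $\phi$ relative to a profile $b$ is
\[
  \E(\phi|b)=\int\tfrac12|\nabla\phi|^2+\sigma(\phi|b).
\]
Let $N(x)=\min\{|x|,x^2\}$. With constants depending only on $n$, \eqref{eq:sigma} gives
\begin{equation}\label{eq:elem}
\begin{gathered}
  \sigma(\phi|b)=b^{2-n}\sigma(\phi/b),\qquad N(\phi-b)\le C\sigma(\phi|b)\quad(b\le1),\\
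  |r-1|\le C\big(\sigma(r)^{1/2}+\sigma(r)\big),\qquad r+r^{2-n}\le C\big(1+\sigma(r)\big).
\end{gathered}
\end{equation}
For a smooth positive solution that decays to $1$, multiplying $p+\nabla\cdot\q=0$ by $\sigma'(\phi)$ shows that
\begin{equation}\label{eq:cons}
  \frac{d}{dt}\E(\phi|1)=\int_\Gamma(1-\phi).
\end{equation}

The zero-compaction-length approximation is $\partial_t\Phi+\partial_z\Phi^n=0$, with $\Phi=0$ at $z=0$. We call $\Phi_0(z)$ a \emph{rarefactive profile} if it is nondecreasing, $\Phi_0(0+)>0$, and $\Phi_0(z)=1$ for $z$ larger than some $Z\ge0$. Jumps are allowed. To define the corresponding \emph{kinematic solution}, put $c_0=n\Phi_0^{n-1}$ for $z>0$ and $c_0=0$ for $z<0$. The map $\xi\mapsto\xi+tc_0(\xi)$, with its jumps filled in, has a nondecreasing $1$-Lipschitz inverse $\xi(t,z)$. Set $c=(z-\xi)/t$ and $\Phi=(c/n)^{1/(n-1)}$. Then $c$ is locally Lipschitz for $t>0$, and with $c_*=c_0(0+)$,
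\begin{equation}\label{eq:burgers}
  c_t+cc_z=0,\quad 0\le tc_z\le1,\quad c=z/t\ \ (0<z<c_*t),\quad c=n\ \ (z>Z+nt).
\end{equation}
Since $\Phi_t=-(\Phi^n)_z\le0$ and $\Phi^n$ increases from $0$ to $1$,
\begin{equation}\label{eq:L1}
  \int_0^\infty|\Phi(t,z)-\Phi(s,z)|\,dz=|t-s|.
\end{equation}
The choice $\Phi_0=1$ gives \eqref{eq:fan}.

\section{Weak formulation}\label{s:weak}

A porosity field $\phi$ is \emph{admissible} if $\phi>0$ a.e., $\phi-1\in H^1(\Omega)$, $\sigma(\phi)\in L^1(\Omega)$ and $\phi\in L^\infty_{\rm loc}$. Then $\phi^n$ and $\phi^{2-n}$ are integrable over sets of finite measure.

Since $\phi$ need not be bounded below, the pressure gradient is defined through truncations, in the spirit of~\cite{BBG}. Let $\F$ be the set of $C^1$ functions on $\R$ whose derivative has compact support. Let $\F_0$ consist of those members that vanish on a neighbourhood of $(-\infty,0]$. We say that a bounded function $v$ has the \emph{$\phi$-gradient} ${\bf G}$ if, for all $\theta\in\F_0$,
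\begin{equation}\label{eq:grad}
  \theta(\phi)v\in H^1_{\rm loc},\qquad \nabla\big(\theta(\phi)v\big)=\theta'(\phi)v\nabla\phi+\theta(\phi){\bf G}.
\end{equation}
We then write ${\bf G}=\nabla v$. If $\phi$ is bounded away from zero, this is the usual gradient.

A \emph{pressure} for $\phi$ is a function $p\in L^2$, together with a field $\nabla p$, such that $\phi^{n/2}\nabla p\in L^2$, each $f(p)$ with $f\in\F$ has the $\phi$-gradient $f'(p)\nabla p$, and
\begin{equation}\label{eq:weak}
  \int pv=\int\q\cdot\nabla v,\qquad \q=\phi^n(\e-\nabla p),
\end{equation}
for all $v\in H^1(\Omega)$ with bounded support.

\begin{definition}
A \emph{weak solution} with initial value $\phi_0$ is a family of admissible fields $\phi(t)$, $t\ge0$, with $\phi(0)=\phi_0$ and the following properties. On bounded time intervals, $\phi-1$ is bounded in $H^1$ and Lipschitz continuous in $L^2$. For a.e.\ $t$, $\partial_t\phi$ is a pressure for $\phi(t)$. For all $t$,
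\begin{equation}\label{eq:entineq}
  \E(\phi(t)|1)\le\E(\phi_0|1)+\int_0^t\!\int_\Gamma(1-\phi).
\end{equation}
\end{definition}

By \eqref{eq:cons}, smooth positive solutions satisfy \eqref{eq:entineq} with equality. Below, $\varrho_R(z)$ denotes the cut-off that equals $1$ for $z\le R$ and decreases linearly to $0$ at $z=R+1$.

\begin{lemma}\label{lem:test}
Let $\phi$ be admissible, let $p$ be a pressure for $\phi$, and put $w=z-p$ and $\nabla w=\e-\nabla p$.
\begin{itemize}
\item[(i)] For $f\in\F$, the function $f(w)$ has the $\phi$-gradient $f'(w)\nabla w$.
\item[(ii)] If $v$ is bounded and has a $\phi$-gradient with $\phi^{n/2}\nabla v\in L^2_{\rm loc}$, then \eqref{eq:weak} holds for the test function $\varrho_Rv$.
\item[(iii)] The pressure is unique.
\end{itemize}
\end{lemma}

\begin{proof}
(i) On a bounded set, $\theta(\phi)f(z-p)=\theta(\phi)f\big(z-\tilde\theta(\phi)\tilde f(p)\big)$. Here $\tilde\theta\in\F_0$ equals $1$ near the support of $\theta$, and $\tilde f\in\F$ is nondecreasing and equals the identity on a long enough interval. The usual chain rule now gives \eqref{eq:grad}.

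(ii) Fix $\theta_1\in\F_0$ with $\theta_1(x)=0$ for $x\le1$ and $\theta_1(x)=1$ for $x\ge2$, and put $\theta_\eps(x)=\theta_1(x/\eps)$. Test \eqref{eq:weak} with $\varrho_R\theta_\eps(\phi)v$. The term containing $\theta_\eps'$ is at most
\[
  C\eps^{n/2-1}\,\|\phi^{-n/2}\q\|_{L^2(z<R+1)}\,\|\nabla\phi\|_{L^2},
\]
which tends to zero because $n>2$. The other terms converge by dominated convergence.

(iii) Let $p_1,p_2$ be pressures, ${\bf G}=\nabla p_1-\nabla p_2$ and $v=f(p_1)-f(p_2)$. By (ii),
\[
  \int(p_1-p_2)\varrho_Rv+\phi^n{\bf G}\cdot\nabla(\varrho_Rv)=0.
\]
The term containing $\varrho_R'$ tends to zero as $R\to\infty$, since $\phi^{n/2}{\bf G}\in L^2$ and $\int_{R<z<R+1}\phi^n$ is bounded. Now let $f$ tend to the identity with $|f'|\le1$. This gives $\int(p_1-p_2)^2+\phi^n|{\bf G}|^2=0$.
\end{proof}

\begin{theorem}\label{thm:exist}
For every bounded admissible $\phi_0$ there is a weak solution, defined for all $t\ge0$.
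\end{theorem}

The proof is in Appendix~\ref{ap:ex}. We do not know whether weak solutions are unique. The results below hold for all of them.

\section{Relative entropy estimates}\label{s:rel}

The exponents that govern the analysis are
\begin{equation}\label{eq:gamma}
  \kappa=\frac{n-2}{n},\qquad \gamma_n=\max\Big\{\frac{n-2}{n},\ \frac{2}{n(n-1)}\Big\}<1 .
\end{equation}
In particular $\gamma_3=1/3$. We fix $\gamma\in(\gamma_n,1)$ and put $\nu=(\gamma-\gamma_n)/2$.

\subsection{A lower bound on the melt flux}

Suppose that $a=a(z)$ vanishes for large $z$ and that $a'=-\beta^2$. By \eqref{eq:weak}, $-\int ap=\int\beta^2\,\q\cdot\e$ is a weighted upward flux. The next lemma bounds this flux from below without any derivative of $\beta$. This matters because the local compaction length $\phi^{n/2}$ need not be small compared with the scale on which $\beta$ varies.

\begin{lemma}\label{lem:flux}
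Let $\phi$ be admissible, with pressure $p$. Then $p\le z$ a.e. Moreover, let $\beta(z)\ge0$ be bounded with bounded support, and put $a(z)=\int_z^\infty\beta^2$. Let $\psi\ge0$ be absolutely continuous in $z$, with $\psi_z\in L^2(\Omega)$, $\psi=\phi$ on $\Gamma$, and $\psi=1$ above some height. Then, with $g=(\phi-\psi)_+$ and any $\chi>0$,
\begin{equation}\label{eq:flux}
  \int ap\le\int\chi^2g^2\phi^{-n}+\chi^2g_z^2-2\chi\beta g .
\end{equation}
\end{lemma}

\begin{proof}
By bounded a.e.\ approximation we may assume that $\beta$ is continuous on $\R$, with compact support. Then $a$ and $B(z)=\int_0^z\beta$ belong to $\F$.

Let $w=z-p$, so that $\q=\phi^n\nabla w$. We test \eqref{eq:weak} with $\varrho_Ra(w)$, as Lemma~\ref{lem:test} allows. Since $p\in L^2$, the set where $a(w)\ne0$ has finite measure, and $p$ and $\q$ are integrable over it. Letting $R\to\infty$ gives
\begin{equation}\label{eq:aw}
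  \int a(w)\,p=-\int\phi^n\beta(w)^2|\nabla w|^2 .
\end{equation}
Take first a function $\beta$ that is positive exactly on $(-1,0)$. Then $a(w)>0$ exactly where $w<0$, and $p>z>0$ there. By \eqref{eq:aw} this set is null, so $p\le z$.

For general $\beta$, put $D=B(z)-B(w)$, which lies in $L^2\cap L^\infty$. By the Cauchy--Schwarz inequality,
\[
  \big(a(z)-a(w)\big)\,p=-(z-w)\int_w^z\beta^2\le-D^2 .
\]
Together with \eqref{eq:aw}, this yields
\begin{equation}\label{eq:dir}
  \int a(z)\,p\le-\int D^2-\int\phi^n\beta(w)^2w_z^2 .
\end{equation}

The functions $g$, $g_z$ and $g\phi^{-n/2}$ are in $L^2$, and $g=0$ on $\Gamma$. Integration along vertical lines gives $\int\partial_z\big(\varrho_R\,g\,\theta_\eps(\phi)D\big)=0$. Since $g\le\phi$, the integrand containing $\theta_\eps'$ is bounded by $C|\phi_z||D|\,1_{\{\phi<2\eps\}}$. We may therefore let $\eps\to0$ and $R\to\infty$, to obtain
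\[
  \int g\beta(z)=\int g\beta(w)w_z-\int g_zD .
\]
Hence, by Young's inequality,
\[
  2\chi\int g\beta(z)\le\int\phi^n\beta(w)^2w_z^2+\chi^2g^2\phi^{-n}+D^2+\chi^2g_z^2 .
\]
Adding this to \eqref{eq:dir} proves \eqref{eq:flux}.
\end{proof}

Let $M=\|\phi_0\|_{L^\infty}$, and note that $M\ge1$. The bound $p\le z$ shows that every weak solution satisfies $\phi\le M+tz$. In particular,
\begin{equation}\label{eq:trace}
  0\le\phi(t)\le M\quad\text{on }\Gamma .
\end{equation}

\subsection{Comparison with a kinematic solution}

The kinematic solution vanishes on $\Gamma$, and the entropy relative to it is in general infinite. We therefore modify it in a layer that shrinks towards the base.

\subsubsection{Construction}

Choose $x_0\in(0,1)$ such that $(1-\nu)x_0^{-\nu}=n^2$. Define $y(x)=x^{1-\nu}$ on $[x_0,1]$, and extend $y$ to $[0,x_0]$ by its tangent line. Then $y$ is increasing and concave, with $y(0)>0$, $y(x)\ge x$ and $y'\le n^2$. Moreover,
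\begin{equation}\label{eq:y}
  0\le1-\frac{xy'}{y}\le1,\qquad 1+\kappa\Big(1-\frac{xy'}{y}\Big)-\frac2n\sqrt{y'}\le\gamma .
\end{equation}
Indeed, on $[0,x_0]$ the left side of the last inequality is at most $1+\kappa-2<0$. On $[x_0,1]$ it is at most $1+\nu-\frac2n(1-\nu)\le\kappa+2\nu\le\gamma$.

Let $\Phi$ be the kinematic solution of a rarefactive profile $\Phi_0$. For a time shift $T\ge1$ put
\[
  \tau=T+t,\qquad \ell=c_*T\,(T/\tau)^{\kappa}\le c_*\tau .
\]
Define the comparison profile $\pb(t,z)$ by
\begin{equation}\label{eq:pb}
  n\pb^{\,n-1}=
  \begin{cases}
    \ell\,y(z/\ell)/\tau,& z\le\ell,\\
    c(\tau,z),& z\ge\ell .
  \end{cases}
\end{equation}
This function is nondecreasing in $z$. On bounded time intervals it is Lipschitz and bounded away from zero. Since $\ell\le nT$, \eqref{eq:L1} gives
\begin{equation}\label{eq:close}
  \int_0^\infty|\pb(t,z)-\Phi(t,z)|\,dz\le(n+1)T .
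\end{equation}
Finally, let $\mu(\tau,z)=\sqrt{\tau c_z(\tau,z)}\in[0,1]$, extended by $1$ for $z\le0$, and define
\[
  \tilde\mu(\tau,z)=\int_0^1\mu(\tau,z-h)\,dh,\qquad
  \omega(\tau)=\sup_{0<h\le1}\int_\R|\mu(\tau,z)-\mu(\tau,z-h)|\,dz .
\]
Then $\tilde\mu=\mu=1$ for $z<c_*\tau$. Both $\int|\tilde\mu-\mu|\,dz$ and $\int\tilde\mu_z^2\,dz$ are at most $\omega(\tau)$. For the fan \eqref{eq:fan}, $\mu$ is the indicator function of $\{z<n\tau\}$ and $\omega=1$.

\subsubsection{Analysis}

Above the basal layer, the estimate reduces to an algebraic inequality.

\begin{lemma}\label{lem:alg}
For $r>0$ and $\mu,\tilde\mu\in[0,1]$ let
\[
  Q(r,\mu,\tilde\mu)=\mu^2\big(1+n(r-1)\big)-2\mu\,(r-1+\tilde\mu)_++(r-1+\tilde\mu)_+^2\,r^{-n}.
\]
Then $Q\le n(n-1)\gamma\,\sigma(r)+C|\tilde\mu-\mu|$, where $C$ depends only on $n$ and $\gamma$.
\end{lemma}

\begin{proof}
Note that $n(n-1)\gamma_n=\max\{(n-1)(n-2),2\}$. Suppose first that $\tilde\mu=\mu$. At $\mu=1$ there is the identity
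\[
  Q(r,1,1)=r^{2-n}+(n-2)r-(n-1)=(n-1)(n-2)\,\sigma(r).
\]
If $r\ge1$ and $\mu=0$, then $Q=(r-1)^2r^{-n}\le2\sigma(r)$. If $r<1$ and $\mu\le1-r$, then $Q\le(1-r)^2\le2\sigma(r)$. On the remaining interval $(1-r)_+\le\mu\le1$, $Q$ is a quadratic in $\mu$ with leading coefficient $r^{-n}-1+n(r-1)\ge0$, so its maximum is at an endpoint. Thus $Q(r,\mu,\mu)\le n(n-1)\gamma_n\sigma(r)$.

For arbitrary $\tilde\mu$ we have $r-1\le(r-1+\tilde\mu)_+\le r$. Since $n\mu^2-2\mu\le n-2$,
\[
  Q\le2+(n-2)r+r^{2-n}=(n-1)(n-2)\sigma(r)+n+1 .
\]
Now $\gamma>\gamma_n$, and $\sigma(r)\to\infty$ as $r\to0$ or $r\to\infty$. The claim therefore holds for $r$ outside a compact subset of $(0,\infty)$. On that subset $Q$ is uniformly Lipschitz in $\tilde\mu$, and the claim follows from the case $\tilde\mu=\mu$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $\Phi_0$ be a rarefactive profile, let $\phi$ be a weak solution with bounded initial value $\phi_0$, and let $T\ge\|\phi_0\|_{L^\infty}+\E(\phi_0|\Phi_0)$. Then, for all $t\ge0$,
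\begin{equation}\label{eq:main}
  \E\big(\phi(t)|\pb(t)\big)\le C\Big(\frac{\tau}{T}\Big)^{\gamma}
  \Big[\,T+\int_T^{\tau}\omega(s)\Big(\frac Ts\Big)^{\gamma}\frac{ds}{s}\Big].
\end{equation}
The constant depends only on $n$, $\gamma$ and $\Phi_0(0+)$. It does not depend on $\mathbb T$.
\end{theorem}

\begin{proof}
Write $E(t)=\E(\phi(t)|\pb(t))$, $A=\pb^{\,1-n}/(n-1)$ and $a=A-1/(n-1)$.

\emph{Step 1: the entropy balance.} By \eqref{eq:sigma},
\[
  E=\E(\phi|1)+\int a\phi-\int\frac{\pb^{\,2-n}-1}{n-2}.
\]
The last two integrands have bounded support, and $\partial_t\pb^{\,2-n}=(n-2)\pb A_t$. Hence \eqref{eq:entineq} gives $E(t)\le E(0)+\int_0^tJ$, where
\[
  J=1-\int_\Gamma\phi+\int ap+\int A_t(\phi-\pb).
\]
Let $\phi_\Gamma$ be the trace of $\phi$ on $\Gamma$. We apply Lemma~\ref{lem:flux} with
\[
  \beta=\sqrt{-A_z},\qquad \chi^2=\frac1{n(n-1)\tau},\qquad
  \psi=\phi_\Gamma\Big(1-\frac z\lambda\Big)_++(1-\tilde\mu)\pb,\qquad \lambda=\tfrac12y(0)\ell .
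\]
The first term of $\psi$ is supported in $z<\ell$ and the second in $z\ge c_*\tau\ge\ell$. Since $1=\pb(t,0)+\int\pb_z$, we obtain
\begin{equation}\label{eq:J}
  J\le\pb(t,0)-\int_\Gamma\phi+\chi^2\int g_z^2+\int I,
  \qquad I=\pb_z+A_t(\phi-\pb)-2\chi\beta g+\chi^2g^2\phi^{-n}.
\end{equation}

\emph{Step 2: the region $z>\ell$.} Here $A=n/((n-1)c)$. With $r=\phi/\pb$, \eqref{eq:burgers} gives
\[
  \tau\pb_z=\frac{\mu^2\pb^{\,2-n}}{n(n-1)},\qquad \tau A_t=\mu^2A,\qquad
  \beta=\chi\mu\pb^{\,1-n},\qquad g=\pb\,(r-1+\tilde\mu)_+ .
\]
Therefore $n(n-1)\tau I=\pb^{\,2-n}Q(r,\mu,\tilde\mu)$. Where $\tilde\mu\ne\mu$ we have $\pb\ge\Phi_0(0+)$. Lemma~\ref{lem:alg} and \eqref{eq:elem} now yield
\begin{equation}\label{eq:above}
  \tau\int_{z>\ell}I\le\gamma\int_{z>\ell}\sigma(\phi|\pb)+C\omega(\tau).
\end{equation}

\emph{Step 3: the region $z<\ell$.} With $x=z/\ell$, \eqref{eq:pb} gives
\[
  \tau A_t=\Big(1+\kappa\Big(1-\frac{xy'}{y}\Big)\Big)A\ge0,\qquad
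  \chi\beta=\frac{\sqrt{y'}\,A}{n\tau}=\frac{\sqrt{y'}}{(n-1)\ell y}\le\frac1\lambda .
\]
We drop the term $-A_t\pb$, and use $\phi-\psi\le g\le\phi$, then \eqref{eq:y}, and then \eqref{eq:sigma} with $\kappa\le\gamma\le1$:
\begin{align*}
  \tau I&\le\tau\pb_z+\gamma A\phi+\frac{\phi^{2-n}}{n(n-1)}+2\tau\chi\beta\psi\\
  &\le\tau\pb_z+\gamma\,\sigma(\phi|\pb)+\frac{\pb^{\,2-n}}{n-2}+\frac{2\tau\psi}{\lambda}.
\end{align*}
The last term integrates to $\tau\int_\Gamma\phi$, and so cancels the boundary term in \eqref{eq:J}. Also $\pb(t,0)+\int_0^\ell\pb_z\,dz=\Phi(\tau,\ell)$. Since $\pb\ge\Phi(\tau,\cdot)$, we have $\int_0^\ell\pb^{\,2-n}dz\le n(n-1)\tau\Phi(\tau,\ell)$. By the choice of $\ell$,
\[
  \tau\Phi(\tau,\ell)=\tau\,(\ell/n\tau)^{1/(n-1)}\le T(\tau/T)^\kappa .
\]
Altogether,
\begin{equation}\label{eq:below}
  \tau\Big[\pb(t,0)-\int_\Gamma\phi+\int_{z<\ell}I\Big]
  \le\gamma\int_{z<\ell}\sigma(\phi|\pb)+CT(\tau/T)^\kappa .
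\end{equation}

\emph{Step 4: the gradient term.} We have $g_z^2\le(1+\nu)\phi_z^2+C\psi_z^2$ and $(1+\nu)\gamma_n\le\gamma$. For $z>c_*\tau$ we have $0\le\pb_z\le C/\tau$. Using \eqref{eq:trace} and $1\le M\le T$, we find
\[
  \int\psi_z^2\le\frac{M^2}{\lambda}+2\omega(\tau)+\frac C\tau\le CT(\tau/T)^\kappa+2\omega(\tau).
\]
Hence
\begin{equation}\label{eq:gradterm}
  \tau\chi^2\int g_z^2\le\frac\gamma2\int|\nabla\phi|^2+CT(\tau/T)^\kappa+C\omega(\tau).
\end{equation}

\emph{Step 5: conclusion.} Inequalities \eqref{eq:J}--\eqref{eq:gradterm} give $\tau J\le\gamma E+F(\tau)$, where $F(s)=CT(s/T)^\kappa+C\omega(s)$. By Gronwall's inequality in integral form,
\[
  E(t)\le(\tau/T)^\gamma\Big[E(0)+\int_T^\tau F(s)\,(T/s)^\gamma\,\frac{ds}s\Big].
\]
The first part of $F$ contributes at most $CT$ to the bracket, because $\kappa<\gamma$. It remains to bound $E(0)$. Both $\pb(0,\cdot)$ and $\Phi_0$ take values in a fixed compact subset of $(0,1]$. So \eqref{eq:sigma} and \eqref{eq:elem} give
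\[
  \sigma\big(\phi_0|\pb(0)\big)\le C\sigma(\phi_0|\Phi_0)+C|\pb(0)-\Phi_0| .
\]
By \eqref{eq:close}, $E(0)\le CT$.
\end{proof}

\section{The law of melt extraction}\label{s:drain}

Let $m(t,H)=\int_{z<H}\phi(t)$ be the melt per unit area below height $H$.

\begin{theorem}\label{thm:drain}
Let $2<n\le6$, $d\le3$ and $\gamma_n<\gamma<1$. Let $\phi$ be any weak solution with bounded admissible initial value $\phi_0$, and let $\Phi$ be the fan \eqref{eq:fan}. Put
\[
  T=\|\phi_0\|_{L^\infty}+\E(\phi_0|1),\qquad \alpha=(n-1)\gamma-(n-2),\qquad H_*(t)=T(t/T)^\alpha .
\]
There is a constant $C$, depending only on $n$ and $\gamma$, such that the following hold.
\begin{itemize}
\item[(i)] For $t\ge T$,
\[
  \int|\nabla\phi|^2+N(\phi-\Phi)\le CT(t/T)^\gamma .
\]
\item[(ii)] For $t\ge T$ and $H_*(t)\le H\le nt$,
\[
  \int_{z<H}|\phi-\Phi|\le C\Big(\frac{H_*(t)}{H}\Big)^{\frac1{2(n-1)}}\int_{z<H}\Phi .
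\]
\item[(iii)] For each fixed $H>0$, $m(t,H)=O\big(t^{-1/(n-1)}+t^{\gamma-1}\big)$ as $t\to\infty$. In particular, $m(t,H)\to0$.
\item[(iv)] If $n>1+\sqrt3$, then for each fixed $H>0$, $t^{1/(n-1)}\phi\to(z/n)^{1/(n-1)}$ in $L^1(z<H)$, and
\[
  m(t,H)=\frac{n-1}{n}\,H\Big(\frac{H}{nt}\Big)^{\frac1{n-1}}\Big(1+O\big(t^{\frac{\alpha}{2(n-1)}}\big)\Big),
\]
where $\gamma$ is taken so close to $\gamma_n$ that $\alpha<0$.
\end{itemize}
\end{theorem}

\begin{proof}
We apply Theorem~\ref{thm:main} with $\Phi_0=1$, so that $\omega=1$. For $t\ge T$ it gives
\[
  E:=\E(\phi|\pb)\le CT(t/T)^\gamma .
\]
Part (i) follows from \eqref{eq:elem}, \eqref{eq:close} and $N(x+x')\le4N(x)+4|x'|$.

For (ii), put $\Phi_H=(H/nt)^{1/(n-1)}$, so that $\int_{z<H}\Phi=\frac{n-1}nH\Phi_H$. Since $-\kappa<\alpha<1$, we have $\ell\le nH_*\le nH$. Hence $\pb\le C\Phi_H$ for $z<H$. By \eqref{eq:elem},
\[
  |\phi-\pb|\le C\big(\pb^{\,n/2}\sigma(\phi|\pb)^{1/2}+\pb^{\,n-1}\sigma(\phi|\pb)\big).
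\]
The Cauchy--Schwarz inequality then gives
\[
  \int_{z<H}|\phi-\pb|\le CH\Phi_H\big(\rho^{1/2}+\rho\big),\qquad
  \rho=\frac{E\,\Phi_H^{n-2}}{H}\le C\Big(\frac{H_*}{H}\Big)^{\frac1{n-1}} .
\]
Splitting the integral at $z=\ell$, we also have
\[
  \int_{z<H}|\pb-\Phi|\le CH\Phi_H\,\big(H_*/H+T/t\big).
\]
Finally, $1\ge H_*/H\ge(T/t)^{1-\alpha}/n\ge(T/t)^2/n$. All the relative errors are therefore bounded by $C(H_*/H)^{1/(2n-2)}$, which proves (ii).

For (iii), note that $\ell<H$ for large $t$, so $\pb\le\Phi_H$ for $z<H$. By \eqref{eq:elem}, $\phi\le C\big(\pb+\pb^{\,n-1}\sigma(\phi|\pb)\big)$. Hence $m\le C(H\Phi_H+HE/t)$.

For (iv), the condition $(n-1)\gamma_n<n-2$ is equivalent to $2/n<n-2$, that is, to $n>1+\sqrt3$. When $\alpha<0$ we have $H_*(t)\to0$, and (ii) applies to any fixed $H$ for all large $t$.
\end{proof}

For $n=3$ any $\alpha\in(-1/3,1)$ is allowed, which gives the rate quoted in the introduction. Part (iv) also shows that horizontal variations of the porosity become negligible, in $L^1$, relative to the residual porosity itself.

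To return to physical units, let the permeability be $k_*\phi^n$, the melt viscosity $\mu_f$ and the buoyancy $\Delta\rho\,g$. The leading term in (iv) becomes
\[
  \frac{n-1}{n}\,H\Big(\frac{\mu_fH}{n\,k_*\,\Delta\rho\,g\,t}\Big)^{\frac1{n-1}} .
\]
The matrix viscosities and the initial porosity, including its far-field value, enter only the error term.

\section{The limit of zero compaction length}\label{s:zcl}

If the compaction length is a fraction $\delta$ of the unit of length, \eqref{eq:magma} becomes
\begin{equation}\label{eq:delta}
  \partial_t\phi^\delta+\nabla\cdot\big((\phi^\delta)^n(\e-\delta^2\nabla\partial_t\phi^\delta)\big)=0 .
\end{equation}
We call $\phi^\delta$ a weak solution of \eqref{eq:delta} if $\phi^\delta(\delta t,\delta{\bf x})$ is a weak solution of \eqref{eq:sys} on the dilated domain. The next theorem shows that the approximation holds on the whole time axis, including the initial formation of the fan at the base.

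\begin{theorem}\label{thm:zcl}
Let $2<n\le6$, $d\le3$ and $\gamma_n<\gamma<1$. Let $\Phi$ be the kinematic solution of a rarefactive profile $\Phi_0$. Let $\phi^\delta$ be weak solutions of \eqref{eq:delta} whose initial values are uniformly bounded and satisfy
\[
  \int\delta^2|\nabla\phi_0^\delta|^2+\sigma(\phi_0^\delta|\Phi_0)\to0\qquad(\delta\to0).
\]
Then
\[
  \sup_{t\ge0}\ (1+t)^{-\gamma}\int N\big(\phi^\delta(t)-\Phi(t)\big)\to0\qquad(\delta\to0).
\]
\end{theorem}

\begin{proof}
Fix $\eps\in(0,1)$. Apply Theorem~\ref{thm:main} to $\phi^\delta(\delta t,\delta{\bf x})$ and the profile $\Phi_0(\delta z)$, with $T=\eps/\delta$. The condition on $T$ holds for small $\delta$, and the constant in \eqref{eq:main} does not depend on $\delta$ or $\eps$. We use \eqref{eq:elem} and \eqref{eq:close} and return to the original variables. This gives
\[
  \int N\big(\phi^\delta(t)-\Phi(t)\big)\le C(1+t)^\gamma\Big[\eps^{1-\gamma}+\int_\eps^\infty\omega_\delta(s)\,s^{-1-\gamma}\,ds\Big],
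\]
where
\[
  \omega_\delta(s)=\sup_{0<h\le\delta}\int_\R|\mu(s,z)-\mu(s,z-h)|\,dz
\]
and $\mu$ is formed from $\Phi$. By \eqref{eq:burgers}, the $L^1$ distance from $\mu(s,\cdot)$ to the indicator function of $\{z<Z+ns\}$ is at most $\int_0^{Z+ns}(1-sc_z)\,dz=Z$. Hence $\omega_\delta(s)\le2Z+\delta$. Also $\omega_\delta(s)\to0$ for each $s$, by continuity of translations in $L^1$. The integral in the bracket therefore tends to zero with $\delta$, by dominated convergence. Now let $\eps\to0$.
\end{proof}

\section{Conclusions}\label{s:concl}

For the constant-viscosity magma equation with $2<n\le6$, the zero-compaction-length approximation correctly describes drainage above an impermeable base. It does so on the scale of the fan for all bounded data of finite entropy, in up to three dimensions. When $n>1+\sqrt3$ it also gives the exact leading term of the melt retained in any fixed layer. Porosity waves of any amplitude cannot change that term, and no cut-off of the coefficients is needed to continue solutions towards zero porosity.

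Several questions remain open. We do not know whether the exponent $\gamma_n$ or the threshold $1+\sqrt3$ is sharp, and the method gives nothing at $n=2$, where $\gamma_n=1$. Melting and large-scale shear of the matrix are not included. Nor is the bulk viscosity $\zeta\propto\phi^{-1}$ used in some of the computations of~\cite{RWWK}. For that law the entropy controls $\nabla\log\phi$ instead of $\nabla\phi$, and it no longer bounds the cost of the trial flux $\chi g$ in Lemma~\ref{lem:flux}.

\begin{thebibliography}{99}
\small
\bibitem{McK} D.~McKenzie. The generation and compaction of partially molten rock. \emph{J. Petrol.}, 25:713--765, 1984.
\bibitem{RM} F.~M.~Richter and D.~McKenzie. Dynamical models for melt segregation from a deformable matrix. \emph{J. Geol.}, 92:729--740, 1984.
\bibitem{Ribe} N.~M.~Ribe. The deformation and compaction of partial molten zones. \emph{Geophys. J. R. Astron. Soc.}, 83:487--501, 1985.
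\bibitem{RWWK} S.~Rhebergen, G.~N.~Wells, A.~J.~Wathen and R.~F.~Katz. Three-field block-preconditioners for models of coupled magma/mantle dynamics. arXiv:1411.5235, 2014.
\bibitem{Dan} J.~Dannberg, R.~Gassm\"oller, R.~Grove and T.~Heister. A new formulation for coupled magma/mantle dynamics. arXiv:1810.10105, 2018.
\bibitem{SS} D.~R.~Scott and D.~J.~Stevenson. Magma solitons. \emph{Geophys. Res. Lett.}, 11:1161--1164, 1984.
\bibitem{BR} V.~Barcilon and F.~M.~Richter. Nonlinear waves in compacting media. \emph{J. Fluid Mech.}, 164:429--448, 1986.
\bibitem{BL} V.~Barcilon and O.~M.~Lovera. Solitary waves in magma dynamics. \emph{J. Fluid Mech.}, 204:121--133, 1989.
\bibitem{Spi} M.~Spiegelman. Flow in deformable porous media, Parts 1 and 2. \emph{J. Fluid Mech.}, 247:17--63, 1993.
\bibitem{LH} N.~K.~Lowman and M.~A.~Hoefer. Dispersive shock waves in viscously deformable media. \emph{J. Fluid Mech.}, 718:524--557, 2013.
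\bibitem{SSW} G.~Simpson, M.~Spiegelman and M.~I.~Weinstein. Degenerate dispersive equations arising in the study of magma dynamics. \emph{Nonlinearity}, 20:21--49, 2007.
\bibitem{SW} G.~Simpson and M.~I.~Weinstein. Asymptotic stability of ascending solitary magma waves. \emph{SIAM J. Math. Anal.}, 40:1337--1391, 2008.
\bibitem{ASWY} D.~M.~Ambrose, G.~Simpson, J.~D.~Wright and D.~G.~Yang. Existence theory for magma equations in dimension two and higher. \emph{Nonlinearity}, 31, 2018; arXiv:1706.04569.
\bibitem{BBK} M.~Bachmayr, S.~Boisser\'ee and L.~M.~Kreusser. Analysis of nonlinear poroviscoelastic flows with discontinuous porosities. \emph{Nonlinearity}, 36, 2023; arXiv:2302.12166.
\bibitem{AELT} K.~Andreiev, I.~Egorova, T.~L.~Lange and G.~Teschl. Rarefaction waves of the Korteweg--de Vries equation via nonlinear steepest descent. \emph{J. Differential Equations}, 261:5371--5410, 2016.
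\bibitem{Daf} C.~M.~Dafermos. The second law of thermodynamics and stability. \emph{Arch. Ration. Mech. Anal.}, 70:167--179, 1979.
\bibitem{DiP} R.~J.~DiPerna. Uniqueness of solutions to hyperbolic conservation laws. \emph{Indiana Univ. Math. J.}, 28:137--188, 1979.
\bibitem{CFL} G.-Q.~Chen, H.~Frid and Y.~Li. Uniqueness and stability of Riemann solutions with large oscillation in gas dynamics. \emph{Comm. Math. Phys.}, 228:201--217, 2002.
\bibitem{GLT} J.~Giesselmann, C.~Lattanzio and A.~E.~Tzavaras. Relative energy for the Korteweg theory and related Hamiltonian flows in gas dynamics. \emph{Arch. Ration. Mech. Anal.}, 223:1427--1484, 2017.
\bibitem{BBG} P.~B\'enilan, L.~Boccardo, T.~Gallou\"et, R.~Gariepy, M.~Pierre and J.~L.~V\'azquez. An $L^1$-theory of existence and uniqueness of solutions of nonlinear elliptic equations. \emph{Ann. Scuola Norm. Sup. Pisa Cl. Sci.}, 22:241--273, 1995.
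\bibitem{BF} F.~Bernis and A.~Friedman. Higher order nonlinear degenerate parabolic equations. \emph{J. Differential Equations}, 83:179--206, 1990.
\end{thebibliography}

\appendix
\section{Reduction of the two-phase flow equations}\label{ap:red}

This appendix recalls the standard formal reduction \cite{BL,Spi,ASWY}; it is not used in the proofs. In the notation of~\cite{RWWK}, the matrix velocity ${\bf u}$, the pressure and the porosity satisfy
\begin{gather*}
  -\nabla\cdot(\eta{\bf D}{\bf u})+\nabla p=\nabla\big((\zeta-\tfrac13\eta)\nabla\cdot{\bf u}\big)+\phi\e,\\
  \nabla\cdot{\bf u}=\nabla\cdot\big(k(\nabla p-\e)\big),\qquad
  \partial_t\phi=\nabla\cdot\big((1-\phi){\bf u}\big),
\end{gather*}
and the compaction pressure is $p_c=-\zeta\nabla\cdot{\bf u}$. For constant $\eta$ and $\zeta$ and irrotational ${\bf u}$, the first equation reads $\nabla p=\zeta_*\nabla(\nabla\cdot{\bf u})+\phi\e$, with $\zeta_*=\zeta+\frac23\eta$. Dropping terms of relative size $\phi$ leaves
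\[
  p=\zeta_*\nabla\cdot{\bf u}=-(\zeta_*/\zeta)\,p_c,\qquad \partial_t\phi=\nabla\cdot{\bf u}.
\]
Let $k=k_\infty(\phi/\phi_\infty)^n$. Measure the porosity in units of $\phi_\infty$, length and pressure in units of the compaction length $\sqrt{\zeta_*k_\infty}$, and time in units of $\phi_\infty\sqrt{\zeta_*/k_\infty}$. The result is \eqref{eq:sys}.

\section{Existence of weak solutions}\label{ap:ex}

We prove Theorem~\ref{thm:exist} by alternating a pressure solve at fixed porosity with an update of the porosity, which is the computational strategy described in~\cite{RWWK}. Positivity is recovered from the entropy, as in the theory of thin films~\cite{BF}. In this appendix constants may depend on $\mathbb T$ and $\phi_0$.

\emph{The scheme.} For $0<\eps<1/(2M)$ and $x\in\R$ let
\[
  K_\eps(x)=\big(\min\{\max\{x,\eps\},1/\eps\}\big)^n .
\]
Define $\sigma_\eps$ by $\sigma_\eps''=1/K_\eps$ and $\sigma_\eps(1)=\sigma_\eps'(1)=0$, and put $\E_\eps(\phi)=\int\frac12|\nabla\phi|^2+\sigma_\eps(\phi)$. Then $\sigma_\eps=\sigma$ on $[\eps,1/\eps]$ and $\E_\eps(\phi_0)\le\E(\phi_0|1)$. Also $N(x-1)\le C\sigma_\eps(x)$, uniformly in $\eps$.

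Take a time step $h\le\eps$ and start from $\phi^0=\phi_0$. Given $\phi^j\in1+H^1$, write $K=K_\eps(\phi^j)$. By the Lax--Milgram lemma there is a unique $p^j\in H^1$ with
\begin{equation}\label{eq:scheme}
  \int p^jv+K\nabla p^j\cdot\nabla v=\int(K-1)v_z-\int_\Gamma v\qquad\text{for all }v\in H^1 .
\end{equation}
If $v$ is also in $W^{1,1}$, the right side equals $\int Kv_z$. Set $\phi^{j+1}=\phi^j+hp^j$.

Testing with $(p^j-z)_+$, which vanishes outside a set of finite measure, gives $p^j\le z$. Hence $\phi^j\le M+jhz$. Furthermore $\|p^j\|_{H^1}\le C_\eps(1+\|\phi^j-1\|_{L^2})$. So $\|p^j\|_{H^1}$ is bounded for $jh\le1/\eps$, by a constant that depends on $\eps$ but not on $h$.

\emph{The entropy bound.} Test \eqref{eq:scheme} with $v=\sigma_\eps'(\phi^j)$. Then $K\nabla v=\nabla\phi^j$ and $(K-1)v_z=\partial_z(\phi^j-1-v)$, so
\[
  \int\sigma_\eps'(\phi^j)\,p^j+\nabla\phi^j\cdot\nabla p^j=\int_\Gamma(1-\phi^j).
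\]
By Taylor's formula, $\E_\eps(\phi^{j+1})\le\E_\eps(\phi^j)+h\int_\Gamma(1-\phi^j)+C_\eps h^2$. We choose $h=h(\eps)$ so small that, for $jh\le1/\eps$,
\begin{equation}\label{eq:discent}
  \E_\eps(\phi^j)\le\E(\phi_0|1)+h\sum_{i<j}\int_\Gamma(1-\phi^i)+\eps .
\end{equation}
Now $\int_\Gamma|1-\phi^i|\le\int_{z<1}\big(|1-\phi^i|+|\phi^i_z|\big)\le C\big(1+\E_\eps(\phi^i)\big)$. By Gronwall's inequality, $\E_\eps(\phi^j)$ is bounded on bounded time intervals, uniformly in $\eps$. So is $\|\phi^j-1\|_{H^1}$, as one sees by applying $\|f\|_{L^2}\le C(\|\nabla f\|_{L^2}+\|f\|_{L^1})$ to $f=(|\phi^j-1|-1)_+$.

\emph{The pressure bound.} Let $g=\min\{z,1\}\,(\phi^j)_+$. Test \eqref{eq:scheme} with $p^j$. After an integration by parts, the right side equals $\int(K-g)p^j_z-g_zp^j$. Hence
\[
  \int(p^j)^2+K|\nabla p^j|^2\le\int\frac{(K-g)^2}{K}+g_z^2 .
\]
Where $z>1$ and $|\phi^j-1|\le\frac12$, the first integrand on the right is at most $C(\phi^j-1)^2$. The remaining set has bounded measure, and there the integrand is at most
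\[
  2K+2g^2/K\le C\big(1+|\phi^j|^n+\sigma_\eps(\phi^j)\big).
\]
Since $H^1\subset L^n$, both $p^j$ and $K^{1/2}\nabla p^j$ are bounded in $L^2$ on bounded time intervals, uniformly in $\eps$.

\emph{The limit.} Let $\phi_\eps$ and $p_\eps$ be the piecewise constant interpolants in time. Apply the Arzel\`a--Ascoli theorem in $L^2_{\rm loc}$ to the piecewise linear interpolants of $\phi^j$. This gives a sequence $\eps\to0$ along which $\phi_\eps(t)-1\rightharpoonup\phi(t)-1$ in $H^1$ for every $t$. The traces on $\Gamma$ then converge in $L^2(\Gamma)$.

Set $\sigma=+\infty$ on $(-\infty,0]$. Then $\liminf\sigma_\eps(x_\eps)\ge\sigma(x)$ whenever $x_\eps\to x$. Fatou's lemma and \eqref{eq:discent} give \eqref{eq:entineq}, and in particular $\phi(t)>0$ a.e. Since also $\phi(t)\le M+tz$, each $\phi(t)$ is admissible.

Fix $t$ and take any subsequence. After a further extraction, $\phi_\eps\to\phi$ a.e., and $K_\eps(\phi_\eps)^{1/2}\nabla p_\eps$ has a weak limit ${\bf Y}$ in $L^2$. For $\theta\in\F_0$ and $f\in\F$, the products $\theta(\phi_\eps)f(p_\eps)$ are bounded in $H^1_{\rm loc}$. Since $\phi>0$ a.e., Rellich's theorem and a diagonal argument over countably many $\theta$ and $f$ let us assume that $p_\eps\to p$ a.e. The convergence is also weak in $L^2$.

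Define $\nabla p=\phi^{-n/2}{\bf Y}$. In the chain rule for $\theta(\phi_\eps)f(p_\eps)$, and in \eqref{eq:scheme} for $v$ of bounded support, each term is a weakly convergent sequence multiplied by a locally bounded, a.e.\ convergent one. Both identities therefore pass to the limit, and $p$ is a pressure for $\phi(t)$.

By Lemma~\ref{lem:test}(iii), $p$ does not depend on the subsequence. Thus $p_\eps(t)\rightharpoonup p(t)$ for every $t$ along the original sequence. Dominated convergence gives $\phi(t)=\phi_0+\int_0^tp$, so $\phi$ is a weak solution. \qed

\end{document}
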